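\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Anytime Replay: Stragglers of Any Speed Count in Full}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the epochs of parallel stochastic gradient descent have a fixed duration, workers finish very different numbers of gradients. We determine what the work of the slow ones is worth when there are only $R$ epochs. Let $q$ be the number of gradients finished per epoch by the fastest worker, and $Q$ the number finished by all workers. For smooth convex objectives in high dimension, long epochs, and noise of variance at most $\sigma^2/d$ in every direction, the minimax error is $\sigma D\,(1/\sqrt{RQ}+1/(R\sqrt q))$, up to a factor $\sqrt{\log R}$ in the second term. Here $D$ bounds the distance to a minimizer. Thus the speeds matter only through $q$ and $Q$, and about $Q/q$ epochs are necessary and sufficient for linear speedup, however long the run. This holds even if every worker but one finishes a single gradient per epoch. In our method the stragglers do not optimize. They re-evaluate the path of the fastest worker, and their reports set its momentum. The analysis rests on an exact invariance of this update.
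\end{abstract}

\section{Introduction}

Synchronous parallel implementations of stochastic gradient descent (SGD) alternate between local computation and an exchange of results through a master node. Exchanges are expensive, so one wants few of them. Machines differ in speed, so one does not want to wait for the slowest. Ferdinand and Draper \cite{FD} addressed the second problem by giving each epoch a fixed duration. Worker $v$ returns its iterate after however many steps $q_v$ it has managed, and the master averages with weights $\lambda_v=q_v/Q$, where $Q=\sum_v q_v$. The purpose is to make the partial work of slow workers, or \emph{stragglers}, count.

Whether it does count was left unresolved. The bound on the expected error in \cite{FD} is smallest when all the weight goes to the fastest worker, and the proportional weights come from a separate variance calculation. Full use of every worker would mean an error of order $\sigma D/\sqrt{RQ}$ after $R$ epochs, as if one machine had computed all the gradients in sequence. We call this \emph{linear speedup}.

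With many epochs, linear speedup is obtained by having all workers evaluate gradients at a common point \cite{Dekel,AMB}. Even with acceleration \cite{Lan}, this takes a number of epochs that grows as the fourth root of the total number of gradients. For few epochs the known answer is negative. Woodworth, Bullins, Shamir and Srebro \cite{WBSS} proved that if only the total variance of the noise is bounded, and the epochs are long, then no method improves on a single worker. Their hard instance concentrates the noise in directions that move with the query, and they asked whether more structured noise allows better methods.

Even for benign noise, stragglers seem to have little to offer. A worker that finishes one gradient per epoch cannot act on what it has seen. By Theorem~\ref{thm:lower} below, a crowd of such workers is left, in high dimension, with an error that does not decrease with its size.

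In this work we show that one fast worker makes the whole crowd useful. Put $q=\max_v q_v$. For isotropic noise and long epochs, the best possible error satisfies
\begin{align}\label{eq:main}
c\,\sigma D\Big(\frac1{\sqrt{RQ}}+\frac{1}{R\sqrt q}\Big)\;\le\;\text{minimax error}\;\le\;
C\,\sigma D\Big(\frac1{\sqrt{RQ}}+\frac{\sqrt{\log 2R}}{R\sqrt q}\Big)
\end{align}
for every profile of speeds $(q_v)$. Up to the logarithm, $q$ stragglers that finish one gradient each are therefore worth as much as a second copy of the fastest machine. The upper bound holds in every dimension, and the lower bound holds for all randomized algorithms in high dimension. For anisotropic noise only the second term of the upper bound grows, so linear speedup still takes a number of epochs that is independent of the length of the run. We first treat Gaussian noise, and then generalize to non-Gaussian noise whose law depends on the query.

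\section{Anytime Replay}

\subsection{Problem formulation}
We minimize a convex function $F:\mathbb R^d\to\mathbb R$ with an $L$-Lipschitz gradient and a minimizer $x^*$ with $|x^*|\le D$, where $|\cdot|$ is the Euclidean norm. A query at $x$ returns a fresh unbiased estimate $g(x)$ of $\nabla F(x)$, such as $\nabla f(x,a)$ for a new sample $a$. As in the analysis of \cite{FD}, all workers draw from the same distribution. The noise is described by a known matrix $\Sigma$, which is its covariance in the Gaussian case and an upper bound on its covariance in Section~\ref{sec:gen}. We write
\[
\sigma^2=\operatorname{tr}\Sigma,\qquad \bar\sigma^2=d\,\|\Sigma\|_{\op}\ge\sigma^2 .
\]
The noise is \emph{isotropic} if $\Sigma=\sigma^2I/d$, in which case $\bar\sigma=\sigma$.

There are $N$ workers and $R$ epochs. In each epoch worker $v$ makes $q_v\ge1$ queries. A query may depend on everything observed in earlier epochs and on that worker's own replies in the current epoch. As in \cite{WBSS}, the size of the messages exchanged between epochs is not restricted. The error of an output $\hat x$ is $\E F(\hat x)-F(x^*)$.

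\subsection{Scouting and replay epochs}
The method runs $K=\lfloor (R-1)/2\rfloor$ stages of two epochs each. In a \emph{scouting} epoch the fastest worker runs SGD with a constant push $p_k/q$ and a random perturbation that sums to zero. In a \emph{replay} epoch every worker evaluates gradients at random points of the scout's path until time runs out. The parameters are
\begin{align}\label{eq:param}
T=\frac{D}{K}\Big(\frac{\bar\sigma^2\log K}{q}+\frac{K\sigma^2}{Q}\Big)^{-1/2},\quad
\eta=\frac Tq,\quad \tau=\eta\|\Sigma\|_{\op},\quad \mu=\frac1{TK^2},\quad
\beta_k=\frac{k+r}{k+2r+1},
\end{align}
where the integer $r\ge3$ is an absolute constant. Note that $T$ is the sum of the step sizes in an epoch, not a clock time. If $K<r$, we simply run averaged SGD on the fastest worker.

\begin{algorithm}
\caption{Anytime Replay}\label{alg}
\begin{algorithmic}[1]
\STATE Throughout, replace each reply $g(x)$ by $g(x)+\mu x$. Set $x_0=0$ and $p_1=0$.
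\FOR{$k=1,\dots,K$}
\STATE \emph{Scouting.} The fastest worker draws independent $\omega_j\sim\N(0,\tau\eta I)$ and $\xi'_j\sim\N(0,\|\Sigma\|_{\op}I-\Sigma)$ for $0\le j<q$. With $\bar\omega=\frac1q\sum_j\omega_j$ and $y_0=x_{k-1}$, it computes
\[ y_{j+1}=y_j-\eta\,(g(y_j)+\xi_j')+p_k/q+\omega_j-\bar\omega,\qquad x_k=y_q. \]
\STATE \emph{Replay.} Each worker $v$ queries $q_v$ independent uniform choices from $y_0,\dots,y_{q-1}$ and returns the mean reply $\bar g_v$.
\STATE \emph{Combining.} With $\lambda_v=q_v/Q$ and $\gamma'_k\sim\N(0,(\tau T/K)I)$, the master sets
\[ w_k=p_k-T\textstyle\sum_v\lambda_v\bar g_v+\gamma'_k,\qquad p_{k+1}=\beta_kw_k. \]
\ENDFOR
\STATE The fastest worker takes $q$ plain SGD steps of size $\eta$ from $x_K$ and returns the mean $\hat x$ of the new iterates.
\end{algorithmic}
\end{algorithm}

\subsection{Combining operation at the master node}
The weights $\lambda_v$ are those of \cite{FD}, but they are applied to gradients along one path, and the result changes the momentum rather than the position. The parameters depend on the speeds only through $q$ and $Q$, and the stragglers need no coordination.

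It may appear that replay works by reducing the variance of the momentum update. It need not reduce it. In a steep direction the scout hardly moves, so the sum of the \emph{exact} gradients along its path must cancel the scout's own noise, and is just as random. Charging this variance at every stage gives only the single-worker rate $\sigma D/\sqrt{Rq}$. We show instead that these fluctuations are balanced exactly by the damping that the same steep directions exert on the momentum. The zero-sum perturbation $\omega_j-\bar\omega$ is what makes the balance exact.

\subsection{Comparison to existing methods}
For equal speeds and bounded total variance, the minimax error contains the term $\min\{LD^2/R^2,\sigma D/\sqrt{Rq}\}$, up to a factor $\log^2N$ \cite{WBSS}. It can be avoided for quadratic objectives \cite{Local} and reduced for objectives with a Lipschitz Hessian \cite{FedAc}. We assume neither. Momentum at the master is common in practice \cite{SlowMo}, but its convex analysis \cite{Khaled} needs a number of epochs that grows with the length of the run. Variance reduction, which differentiates one sample at several points, can largely remove this growth \cite{WWS}; see also \cite{MixVR}, and see \cite{Nov} for a comparison of the two oracles under interpolation. We use each sample once. Isotropic noise is studied in the sequential setting in \cite{Marsden}.

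Several ingredients are borrowed. Viewing noisy SGD as a Langevin diffusion is standard \cite{WT}. Our update is related to the sampling dynamics of \cite{HFHR}, which adds a Langevin term to the position equation of a momentum method and changes the momentum continuously. Here the momentum can change only once per stage. The schedule $\beta_k$ follows \cite{SBC}. The lower bound combines the chain function of Nemirovski \cite{Nem} with a variant of the wall of \cite{Wall}. Those works concern non-adaptive batches of exact queries, whereas we must control adaptive noisy ones.

\section{Convergence analysis}

\subsection{Preliminaries}
The letters $c,C$ denote positive absolute constants. To cover Section~\ref{sec:gen} with the same proof, we call an oracle \emph{$\varepsilon$-Gaussian with covariance $\Sigma$} if its replies can be written as
\[
g(x)=\nabla F(x)+\xi+\zeta ,
\]
where, conditionally on the past, $\xi\sim\N(0,\Sigma)$, $\E\zeta=0$ and $\E|\zeta|^2\le\varepsilon^2\sigma^2$. The terms $\xi$ and $\zeta$ may be dependent, and the algorithm does not see them. Additive Gaussian noise is the case $\varepsilon=0$. We write $\mathrm{BM}(s)$ for a Brownian motion in $\mathbb R^d$ with covariance $stI$ at time $t$.

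\subsection{Expected error}
\begin{theorem}\label{thm:upper}
Suppose that the oracle is $\varepsilon$-Gaussian with covariance $\Sigma$, that $\varepsilon\le c/R^2$, and that $q\ge CR^6(1+LD/\bar\sigma)^2$. Then, in every dimension and for every profile of speeds, Anytime Replay satisfies
\begin{align}\label{eq:upper}
\E F(\hat x)-F(x^*)\le C D\Big(\frac{\sigma}{\sqrt{RQ}}+\frac{\bar\sigma\sqrt{\log 2R}}{R\sqrt q}\Big).
\end{align}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:upper}.

The central step is the following lemma. It describes one stage in continuous time with exact replay.

\begin{lemma}\label{lem:inv}
Let $F$ be strongly convex with a Lipschitz gradient, let $\pi\propto e^{-F/\tau}$, and let $B,B'$ be independent $\mathrm{BM}(\tau)$. Given $(x,p)$, define for $0\le t\le T$
\begin{align}\label{eq:stage}
Z_t=B_t+B'_t-\tfrac tT B'_T+\tfrac tT p,\qquad X(t)=x+Z_t-\int_0^t\nabla F(X(s))\,ds,
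\end{align}
and let $J=\int_0^T\nabla F(X(s))\,ds$. Then the Markov kernel $(x,p)\mapsto(X(T),\,p-J)$ preserves $\Pi=\pi\otimes\N(0,\tau TI)$.
\end{lemma}
\emph{Proof:} Let $(x,p)\sim\Pi$. Then $B''_t=B'_t-\frac tTB'_T+\frac tTp$ is a $\mathrm{BM}(\tau)$ independent of $(x,B)$. Hence $Z=B''+B$ and $Z^\perp=B''-B$ are independent $\mathrm{BM}(2\tau)$, and $p=(Z_T+Z^\perp_T)/2$. The process $X$ is a stationary Langevin diffusion, so its law is invariant under time reversal.

The functional $X(T)-X(0)+J$ of the path equals $Z_T$. On the reversed path it takes the value $X(0)-X(T)+J=2J-Z_T$. Therefore $(X(T),2J-Z_T)$ has the law of $(x,Z_T)$, which is $\pi\otimes\N(0,2\tau TI)$. This pair is independent of $Z^\perp_T$, and $p-J=\frac12\big(Z^\perp_T-(2J-Z_T)\big)$. The claim follows. \hfill$\blacksquare$

By data processing, such a stage cannot increase the relative entropy with respect to $\Pi$. The scout's noise is therefore paid for once, rather than once per stage.

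\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
Let $d\ge CR^3\log(2RQ)$. For every randomized algorithm there is an objective $F$ in our class such that, with additive noise $\N(0,\sigma^2I/d)$,
\begin{align}\label{eq:lower}
\E F(\hat x)-F(x^*)\ge c\min\Big\{LD^2,\frac{\sigma D}{\sqrt{RQ}}\Big\}+c\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{R\sqrt q}\Big\}.
\end{align}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:lower}.

The replies in this theorem are gradients of the sample losses $f(x,a)=F(x)+\ip ax$, each of which is convex and $L$-smooth. The oracle in \cite{WBSS} is not of that form.

\subsection{The value of the stragglers}
In both corollaries the noise is isotropic and Gaussian, $d\ge CR^3\log(2RQ)$, and $q\ge CR^6(LD/\sigma+\sigma/(LD))^2$.

\begin{corollary}\label{cor:minimax}
The minimax error obeys \eqref{eq:main}. Linear speedup requires $R=\Omega(Q/q)$ epochs, and it is attained once $R\ge (Q/q)\log(2Q/q)$.
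\end{corollary}
\emph{Proof:} Both minima in \eqref{eq:lower} equal their second entries. Now compare the two terms on each side of \eqref{eq:main}. \hfill$\blacksquare$

Since $Q/q\le N$, at most about $N\log N$ epochs are ever needed. The next corollary shows that the result cannot be reached by selecting some workers and running them at a common speed.

\begin{corollary}\label{cor:crowd}
Let one worker finish $q$ gradients per epoch, and let $Rq$ stragglers finish one each. An algorithm that ignores the stragglers, or that uses one gradient per worker per epoch, has worst-case error at least $c\,\sigma D/\sqrt{Rq}$. Anytime Replay has error at most $C\sigma D\sqrt{\log 2R}/(R\sqrt q)$.
\end{corollary}
\emph{Proof:} Theorem~\ref{thm:lower} gives $c\,\sigma D/\sqrt{Rq}$ for the fast worker alone. For workers of speed one it gives $c\min\{LD^2/R^2,\sigma D/R\}$, which is at least as large by the condition on $q$. For the last claim use \eqref{eq:upper} with $Q\ge Rq$. \hfill$\blacksquare$

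\section{Generalized Anytime Replay}\label{sec:gen}
We now let the law of the noise be non-Gaussian and depend arbitrarily on the query, subject to
\begin{align}\label{eq:noise}
\operatorname{Cov}(g(x))\preceq\Sigma,\qquad \E|g(x)-\nabla F(x)|^4\le\nu^4\qquad\text{for all }x,
\end{align}
where $\nu\ge\sigma$. The generalized method replaces each query by a batch of queries at the same point. Part of the batch estimates the local covariance. The rest is averaged, and artificial noise brings the covariance up to a fixed matrix. Corrections of this kind are known in sampling \cite{VZT}. In a replay epoch the master assigns the batches and may split one among many workers, so a straggler still needs to finish only one gradient.

\begin{theorem}\label{thm:gen}
Under \eqref{eq:noise}, the generalized method satisfies \eqref{eq:upper} whenever
$q\ge Cd^5(\nu/\sigma)^8R^{14}(1+LD/\bar\sigma)^2$.
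\end{theorem}
\emph{Proof:} See Appendix~\ref{app:gen}.

If $\nu^4\ge3\sigma^4$, the class \eqref{eq:noise} contains the Gaussian oracle. For isotropic $\Sigma$ and epochs this long, Corollary~\ref{cor:minimax} therefore holds for the whole class.

\section{Conclusion}
For isotropic noise and long epochs, the speeds of the workers affect the minimax error only through their maximum and their sum, up to a factor $\sqrt{\log R}$. One worker has to act on its observations, and the others contribute in full by measuring its path again.

Some questions remain open. We have not removed the logarithm, optimized the required epoch length, or shown that $\bar\sigma$ is necessary for anisotropic noise. The method also saves synchronizations rather than bandwidth, since the replayed points must be sent to the workers.

\appendices
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
If $K<r$, averaged SGD has error $C(LD^2/q+\sigma D/\sqrt q)$ \cite{Dekel}, which gives \eqref{eq:upper}. So let $K\ge r$. Until $r$ is fixed, constants $C$ do not depend on $r$, while constants $C_r$ may.

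Here and in Appendix~\ref{app:est}, $F$ denotes the regularized objective $F+\frac\mu2|\cdot|^2$ and $L$ denotes $L+\mu$. Its minimizer has norm at most $D$, and regularization adds at most $\mu D^2/2$ to the error. We translate so that the minimizer and the minimum are both $0$. Then
\[
|x_0|\le D,\qquad \tfrac\mu2|x|^2\le F(x)\le\ip{\nabla F(x)}x,\qquad |\nabla F(x)|^2\le2LF(x).
\]
Write $\|Y\|=(\E|Y|^2)^{1/2}$, and put
\[
\Delta=\tau d=\eta\bar\sigma^2,\qquad \rho=L\eta+\varepsilon^2,\qquad s_k=k+2r .
\]
We have $\eta\le D/(K\bar\sigma\sqrt q)$ and $\mu\eta=1/(qK^2)$. The hypotheses of the theorem thus let us assume that $K^4\rho$ is below any given absolute constant. Also $s_{k+1}\beta_k=s_k-r$, $\beta_k\ge\frac12$ for $k\ge1$, and $3r\le s_K\le3K$.

We compare the algorithm with a continuous process driven by the same noise and the same momenta. In stage $k$, let $B$ and $B'$ have increments $-\eta(\xi_j+\xi'_j)$ and $\omega_j$ on $[j\eta,(j+1)\eta]$, and fill them in with independent Brownian bridges. They are independent $\mathrm{BM}(\tau)$, independent of the earlier stages. Set $X_0=x_0$. Define $Z_t$, $X(t)$ and $J$ by \eqref{eq:stage} with $(x,p)=(X_{k-1},p_k)$, and set $X_k=X(T)$ and $w_k^\circ=p_k-J$. Then
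\begin{align}\label{eq:decomp}
X_k=X_{k-1}+B_T+w^\circ_k,\qquad w_k=w^\circ_k+\gamma_k+\gamma'_k+h_k .
\end{align}
Here $\gamma_k$ is $-T/Q$ times the sum of the Gaussian parts $\xi$ of the $Q$ replayed gradients, and the second identity defines $h_k$. The vector $\gamma_k$ is independent of $(X_k,w_k^\circ)$, and $\|\gamma_k\|^2=T^2\sigma^2/Q$. The vector $\gamma_k'$ is independent of $(X_k,w^\circ_k,\gamma_k,h_k)$. Define
\begin{gather*}
\cE_k=\tau\KL\big(\mathrm{law}(X_k,w_k)\,\|\,\Pi\big),\qquad \kappa_k=\frac{\|w_k\|^2}{2T},\qquad \bar F_k=\frac1T\int_0^T\E F(X(t))\,dt,\\
U_k=\frac{\|X_k\|^2}{2T},\qquad \delta_k=U_k-U_{k-1},\qquad \chi=\max_k\frac{\|h_k\|^2+\|x_k-X_k\|^2}{T},
\end{gather*}
with $\cE_0=\kappa_0=\delta_0=0$. Let $S_\cE$, $S_\kappa$ and $S_F$ be the sums over $1\le k\le K$ of $s_k\cE_k$, $s_k\kappa_k$ and $s_k\bar F_k$. Put $M=S_\cE+S_\kappa+S_F+K^2\Delta$.

\begin{lemma}\label{lem:est}
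These quantities are finite. For $1\le k\le K$, with $k\ge2$ in \eqref{e:step},
\begin{align}
\E F(X_k)+\kappa_k&\le2\cE_k+3\Delta,\label{e:dv}\\
\|X_k-X_{k-1}\|^2&\le CT(\kappa_k+\Delta+\chi),\label{e:move}\\
\cE_k&\le10\bar F_k+\kappa_{k-1}+\kappa_k+C\Delta\log K,\label{e:harnack}\\
\cE_k&\le\cE_{k-1}-(1-\beta_{k-1}^2)\kappa_{k-1}+\Delta\log\frac1{\beta_{k-1}}+\frac{T\sigma^2}Q+\frac{\Delta+\kappa_k}K+K\chi,\label{e:step}\\
\tfrac12\bar F_k&\le-\delta_k+\beta_{k-1}\delta_{k-1}+C(\kappa_{k-1}+\kappa_k+\Delta+\chi)+CK\sqrt{\chi(\cE_{k-1}+\Delta)},\label{e:convex}\\
\cE_1&\le C(D^2/T+\Delta\log K+T\sigma^2/Q+\chi),\label{e:first}\\
\chi&\le C\rho M.\label{e:disc}
\end{align}
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:est}.

Let
\[
A_0=D^2/T+K^2\Delta\log K+K^3T\sigma^2/Q,\qquad A=A_0+K^2\sqrt\rho\,M .
\]
Since $K^4\rho\le1$, \eqref{e:disc} gives $K^4\chi\le CA$.

Multiply \eqref{e:step} by $s_k^2$ and use
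\[
s_k^2\le s_{k-1}^2+3s_{k-1},\qquad s_k^2(1-\beta_{k-1}^2)\ge rs_{k-1},\qquad \log(1/\beta_{k-1})\le2(r+1)/s_k .
\]
Summing over $k\ge2$ and applying \eqref{e:first}, we obtain
\[
s_K^2\cE_K+r(S_\kappa-s_K\kappa_K)\le3S_\cE+3S_\kappa+C_rA .
\]
By \eqref{e:dv}, $rs_K\kappa_K\le\frac13s_K^2(2\cE_K+3\Delta)$. Hence
\begin{align}\label{eq:a}
\tfrac13s_K^2\cE_K+(r-3)S_\kappa\le3S_\cE+C_rA .
\end{align}
Summing \eqref{e:harnack} with weights $s_k$ gives
\begin{align}\label{eq:b}
S_\cE\le10S_F+3S_\kappa+CA .
\end{align}
Now sum \eqref{e:convex} with weights $s_k$. By Cauchy--Schwarz the last terms total at most $CK^2\sqrt{\chi M}\le CA$. The terms in $\delta$ telescope:
\[
\sum_{k=1}^Ks_k(\beta_{k-1}\delta_{k-1}-\delta_k)=rU_0-rU_{K-1}-s_K\delta_K\le rU_0+\frac{s_K^2\|X_K-X_{K-1}\|^2}{2rT}.
\]
The inequality uses $-\delta_K\le\|X_{K-1}\|\,\|X_K-X_{K-1}\|/T$. With \eqref{e:move} and \eqref{e:dv} we get
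\begin{align}\label{eq:c}
S_F\le CS_\kappa+Cs_K^2\cE_K/r+C_rA .
\end{align}

By \eqref{eq:b} and \eqref{eq:c}, $3S_\cE\le C_1S_\kappa+C_1s_K^2\cE_K/r+C_rA$, where $C_1$ does not depend on $r$. Fix $r\ge6C_1+4$. Then \eqref{eq:a} gives $s_K^2\cE_K+S_\kappa\le CA$, and \eqref{eq:b} and \eqref{eq:c} give $M\le CA$. Since $M$ is finite and $K^2\sqrt\rho$ is small, $A\le2A_0$. Thus $\cE_K+\chi\le CA_0/K^2$.

In the last epoch $\eta\le1/(2L)$ and the noise has variance at most $4\sigma^2$. For any $u$ determined before that epoch, the standard bound for averaged SGD \cite{Dekel} is
\[
\E F(\hat x)\le\E F(u)+\frac{\|x_K-u\|^2}{2T}+4\eta\sigma^2 .
\]
Take $u=X_K$ and use \eqref{e:dv}. After adding $\mu D^2/2$, the error for the original objective is at most
\[
\frac{CA_0}{K^2}=C\Big[\frac{D^2}{TK^2}+T\Big(\frac{\bar\sigma^2\log K}q+\frac{K\sigma^2}Q\Big)\Big].
\]
The value of $T$ in \eqref{eq:param} gives \eqref{eq:upper}. \hfill$\blacksquare$

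\section{Proof of Lemma \ref{lem:est}}\label{app:est}
All second moments are finite because $\nabla F$ is Lipschitz. Finiteness of $\cE_k$ will follow from \eqref{e:harnack}. We write $H$ for differential entropy, and we use the Donsker--Varadhan inequality $\int\psi\,dP\le\KL(P\|P')+\log\int e^\psi dP'$.

Given the earlier stages, $Z$ is Gaussian with mean $tp_k/T$ and covariance $2\tau(\min(s,t)-\frac{st}{2T})I$. It is therefore the first half of a Brownian bridge from $0$ to $2p_k$ on $[0,2T]$. Let $\mathcal F_t$ be generated by the earlier stages and $(Z_s)_{s\le t}$. In this filtration
\[
dX=(b_t-\nabla F(X))\,dt+dW_t,\qquad b_t=\frac{2p_k-Z_t}{2T-t},
\]
where $W$ is a $\mathrm{BM}(2\tau)$. From the mean and covariance of $Z$,
\begin{align}\label{eq:drift}
\E[b_t\mid\mathcal F_0]=p_k/T,\qquad T\|b_t\|^2\le2\kappa_{k-1}+\Delta .
\end{align}

\emph{Proof of \eqref{e:dv}.} The function $V(x,w)=F(x)+|w|^2/(2T)$ on $\mathbb R^{2d}$ is convex and vanishes at $0$, so $V(z/2)\le V(z)/2$. Since $\Pi\propto e^{-V/\tau}$, a change of variables gives $\int e^{V/(2\tau)}d\Pi\le2^{2d}$. Apply Donsker--Varadhan with $\psi=V/(2\tau)$.

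\emph{Proof of \eqref{e:move}.} By \eqref{eq:decomp} and independence,
\begin{align}\label{eq:wcirc}
\|w_k^\circ\|^2+T^2\sigma^2/Q+T\Delta/K=\|w_k-h_k\|^2\le4T\kappa_k+2T\chi .
\end{align}
The claim follows because $\|B_T\|^2=T\Delta$.

\emph{Proof of \eqref{e:harnack}.} Let $P_u$ be the semigroup of $dX=-\nabla F(X)dt+dW$. For convex $F$, Wang's Harnack inequality \cite{Wang} states that
\[
(P_uf(x))^2\le P_u(f^2)(y)\,e^{|x-y|^2/(2\tau u)}
\]
for all bounded $f$ and all $x,y$. Let $u\ge T/2$. Move the exponential to the left and integrate over $y\sim\pi$. By duality, $P_u(x,\cdot)$ has a density $\ell_x$ with respect to $\pi$, and
\[
\int\ell_x^2\,d\pi\le1/I(x),\qquad I(x)=\int e^{-|x-y|^2/(\tau T)}\pi(dy).
\]
Substitute $y=(1-1/K)x+y'/K$, so that $F(y)\le F(x)+F(y')$. Jensen's inequality gives
\[
-\tau\log I(x)\le\Delta\log K+F(x)+\mu\!\int|x-y'|^2\pi(dy')\le\Delta\log K+5F(x)+2\Delta .
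\]
Here we used $\mu\int|y|^2d\pi\le\int\ip{\nabla F(y)}y\,d\pi=\Delta$.

Fix $t\le T/2$. Let $P$ be the law of $X_k$ given $\mathcal F_t$, and let $P'=P_{T-t}(X(t),\cdot)$. By Girsanov's theorem and data processing, $\E\KL(P\|P')\le\frac1{4\tau}\int_t^T\|b_s\|^2ds$. By Donsker--Varadhan,
\[
\KL(P\|\pi)=\KL(P\|P')+\int\log\ell_{X(t)}\,dP\le2\KL(P\|P')+\log\int\ell_{X(t)}^2\,d\pi .
\]
Take expectations, use the convexity of $\KL$ and \eqref{eq:drift}, and average over $t\le T/2$. This yields
\[
\tau\KL(\mathrm{law}(X_k)\|\pi)\le10\bar F_k+\kappa_{k-1}+C\Delta\log K .
\]
Finally, $H(w_k\mid X_k)\ge H(\gamma_k')$. So the conditional law of $w_k$ contributes at most $\kappa_k+\frac12\Delta\log K$ to $\cE_k$.

\emph{Proof of \eqref{e:step}.} Up to an additive constant,
\[
\tau\KL(\mathrm{law}(X,w)\|\Pi)=\E F(X)+\frac{\|w\|^2}{2T}-\tau H(X,w).
\]
We follow this quantity through three changes. Replacing $w_{k-1}$ by $p_k=\beta_{k-1}w_{k-1}$ adds $-(1-\beta_{k-1}^2)\kappa_{k-1}+\Delta\log(1/\beta_{k-1})$. Passing from $(X_{k-1},p_k)$ to $(X_k,w_k^\circ)$ does not increase it, by Lemma~\ref{lem:inv} and data processing. It remains to replace $w_k^\circ$ by $w_k$.

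By \eqref{eq:wcirc} and $\|w_k\|^2-\|w_k-h_k\|^2\le2\|w_k\|\|h_k\|$, the quadratic term grows by at most
\[
\frac{T\sigma^2}{2Q}+\frac\Delta{2K}+\frac{\kappa_k}K+\frac{K\chi}2 .
\]
For the entropy, let $f$ be the density of $(X_k,w_k)$, let $\phi$ be that of $\gamma'_k$, and put $\tilde f(x,a)=\int f(x,z)\phi(z-a)\,dz$. Jensen's inequality with respect to the density $\phi(\cdot-a')$ gives
\[
\log\tilde f(x,a)\ge\E\log f(x,a'+\gamma_k')-\frac{K|a-a'|^2}{2\tau T}.
\]
Insert $x=X_k$, $a=w_k^\circ+\gamma_k$ and $a'=a+h_k$, which are jointly independent of $\gamma'_k$. Since $\tilde f$ is a probability density and $\gamma_k$ is independent of $(X_k,w_k^\circ)$,
\[
H(X_k,w^\circ_k)\le H(X_k,w_k^\circ+\gamma_k)\le-\E\log\tilde f(X_k,w_k^\circ+\gamma_k)\le H(X_k,w_k)+\frac{K\chi}{2\tau}.
\]
Adding the three changes proves \eqref{e:step}.

\emph{Proof of \eqref{e:convex} and \eqref{e:first}.} Let $u$ be $\mathcal F_t$-measurable and square integrable. For $s\ge t$, It\^o's formula and convexity give
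\[
\frac d{ds}\|X(s)-u\|^2\le2\E F(u)-2\E F(X(s))+\frac{\|X(s)-u\|^2}T+T\|b_s\|^2+2\Delta .
\]
By Gronwall's inequality and \eqref{eq:drift},
\begin{align}\label{eq:gron}
\|X_k-u\|^2+\int_t^T\E F(X(s))\,ds\le C\|X(t)-u\|^2+CT\big(\E F(u)+\kappa_{k-1}+\Delta\big).
\end{align}
With $k=1$, $t=0$ and $u=0$, this gives $U_1+\bar F_1\le C(U_0+\Delta)$. Then \eqref{eq:decomp} gives $\kappa_1\le C(U_0+\Delta+T\sigma^2/Q+\chi)$, and \eqref{e:first} follows from \eqref{e:harnack}.

With $u=X(t)$, \eqref{eq:gron} and \eqref{e:move} give
\begin{align}\label{eq:excursion}
\|X(t)-X_{k-1}\|^2\le CT\big(\E F(X(t))+\kappa_{k-1}+\kappa_k+\Delta+\chi\big).
\end{align}
It\^o's formula for $|X|^2$, together with $F(x)\le\ip{\nabla F(x)}x$ and \eqref{eq:drift}, gives
\[
\bar F_k\le-\delta_k+\Delta+\frac{\E\ip{X_{k-1}}{p_k}}T+\frac1T\int_0^T\E\ip{X(t)-X_{k-1}}{b_t}\,dt .
\]
By \eqref{eq:excursion}, \eqref{eq:drift} and Young's inequality, the last term is at most $\frac12\bar F_k+C(\kappa_{k-1}+\kappa_k+\Delta+\chi)$. This proves \eqref{e:convex} for $k=1$, where $p_1=0$.

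For the remaining inner product, \eqref{eq:decomp} gives $\|X_k-w_k^\circ\|^2=\|X_{k-1}\|^2+T\Delta$. Expanding the square,
\[
\frac{\E\ip{X_k}{w_k}}T=\delta_k+\frac{\|w_k^\circ\|^2}{2T}-\frac\Delta2+\frac{\E\ip{X_k}{h_k}}T\le\delta_k+2\kappa_k+\chi+CK\sqrt{\chi(\cE_k+\Delta)}.
\]
The inequality uses \eqref{eq:wcirc}, $\|X_k\|^2\le2TK^2\,\E F(X_k)$ and \eqref{e:dv}. Apply it at index $k-1$ and multiply by $\beta_{k-1}$ to obtain \eqref{e:convex}.

\emph{Proof of \eqref{e:disc}.} The scout's recursion is
\[
y_{j+1}=y_j-\eta\nabla F(y_j)+Z_{(j+1)\eta}-Z_{j\eta}-\eta\zeta_j .
\]
For $t=j\eta+s$ with $0\le s<\eta$, put
\[
G=\nabla F(y_j)-\nabla F(X(t)),\qquad a=Z_t-Z_{j\eta}-s\nabla F(X(t)),\qquad e=y_j-X(t)-sG+a .
\]
Then $e(j\eta)=y_j-X(j\eta)$ and $de/dt=-G$, and $e$ jumps by $-\eta\zeta_j$ at the end of the step. Co-coercivity gives $\ip G{y_j-X(t)}\ge|G|^2/L$. As $L\eta\le\frac18$,
\[
\frac d{dt}|e|^2\le-\Big(\frac2L-2\eta\Big)|G|^2+2|G||a|\le-\frac3{2L}|G|^2+4L|a|^2 .
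\]
Moreover $\|a\|^2\le4\eta(\Delta+\kappa_{k-1}+\E F(X(t)))$. Since $\E\ip{e(j\eta)}{\zeta_j}=0$, the jump adds to $\|e\|^2$ the amount
\[
\eta^2\|\zeta_j\|^2+2\eta\,\E\Big\langle\int G\,dt,\zeta_j\Big\rangle\le2\eta^2\varepsilon^2\sigma^2+\frac1L\int\|G\|^2dt,
\]
with integrals over that step. Write $e_k=x_k-X_k$. Summing over the stage,
\[
\|e_k\|^2+\frac1{2L}\int_0^T\|G\|^2dt\le\|e_{k-1}\|^2+C\rho T(\bar F_k+\kappa_{k-1}+\Delta).
\]
As $e_0=0$, both terms on the left are at most $C\rho TM$ in every stage.

Let $j_1,\dots,j_Q$ be the replayed indices, and let $\tilde\zeta_i$ be the $\zeta$-parts of the replies. From the definitions,
\[
h_k=e_k-e_{k-1}+\eta\sum_j\zeta_j-\frac TQ\sum_i\tilde\zeta_i-\Big[\frac TQ\sum_i\nabla F(y_{j_i})-\eta\sum_j\nabla F(y_j)\Big].
\]
The two sums of $\zeta$-terms are martingale sums. Since $Q\ge q$, each contributes a second moment of at most $T\varepsilon^2\Delta$. The bracket is a sampling error, with second moment at most
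\[
\frac{T^2}{Qq}\sum_j\|\nabla F(y_j)\|^2\le\eta\Big(2\int_0^T\|G\|^2dt+4LT\bar F_k\Big)\le C\rho TM .
\]
This proves \eqref{e:disc} and the lemma. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
It suffices to prove the second term of \eqref{eq:lower}. Indeed, a single worker with $RQ$ queries in one epoch can simulate any algorithm, and the second term for that worker is the first term of \eqref{eq:lower}.

The objective hides a chain of directions, each of which must be learned before the next becomes visible. A worker can obtain a weak estimate of one direction within an epoch. A wall prevents it from scaling that estimate up to reach the next direction.

Put
\[
n=R+3,\qquad a=n^{-1/2}\le\tfrac12,\qquad \delta=a^3/16,\qquad \theta=a/400,\qquad \theta_0=a^3/400 .
\]
Let $u_1,\dots,u_n$ be a uniformly random orthonormal system. In this appendix $x_j=\ip{u_j}x$, and $P_i$ is the projection onto the orthogonal complement of $u_1,\dots,u_i$.

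Let $S(z)=\max_p\{\ip pz-\frac\delta4|p|^2\}$, with the maximum over probability vectors. Its gradient is the maximizer, which has norm at most $1$ and is $(2/\delta)$-Lipschitz in $z$. We have $\max z-\delta/4\le S(z)\le\max z$. An entry with $z_j\le\max z-\delta/2$ has weight zero, and deleting it changes neither the value nor the gradient. Define
\begin{align*}
\Phi_i(x)&=S\big((x_j-j\delta)_{j\le i}\big),\\
W_i(x)&=-a+\max_{y\in Y_i}\big\{\ip yx-\tfrac{a^3}2|y|^2\big\},\qquad Y_i=\{y:|y|\le1/a,\ y_j\ge-a^2/4\text{ for }j\le i\},\\
F_i(x)&=W_i(x)+\varphi\big(\Phi_i(x)-W_i(x)\big)+(|x|-1)_+^2 ,
\end{align*}
where $\varphi(0)=0$ and $\varphi'(t)=\min\{1,(4t/a)_+\}$.

The map $(W,\Phi)\mapsto W+\varphi(\Phi-W)$ is convex and nondecreasing in each argument. It is at least $W$, and it lies between $\max(W,\Phi)-a/8$ and $\max(W,\Phi)$. Hence $F_n$ is convex. Its gradient is Lipschitz with constant at most
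\[
32a^{-3}+(4/a)(1+1/a)^2+2\le42a^{-3}.
\]
At $x=-a\sum_ju_j$ we have $|x|=1$, $\Phi_n\le-a$ and $W_n\le-3a/4$. Thus $\min F_n\le-3a/4$. Since $W_n\ge-a$, a minimizer exists and has norm at most $2$.

Let $\Phi_i^0$ be $\Phi_i$ with $x_i$ replaced by $0$. The vector field
\[
g_i=\big(1-\varphi'(\Phi_i^0-W_{i-1})\big)\nabla W_{i-1}+\nabla(|x|-1)_+^2
\]
depends only on $u_1,\dots,u_{i-1}$. Call $x$ \emph{$i$-good} if
\[
\text{(G1)}\quad|x_i|\le\theta|P_{i-1}x|,\qquad\qquad\text{(G2)}\quad|x_j|\le\theta_0|P_ix|\ \text{ for all }j>i .
\]

\begin{lemma}\label{lem:good}
If $x$ is $i$-good, then $\nabla F_n(x)=\nabla F_i(x)$, $|\nabla F_i(x)-g_i(x)|\le2$, and $F_n(x)\ge-a/4$.
\end{lemma}
\emph{Proof:} Let $c_i(y)$ replace $y_j$ by $\max(y_j,-a^2/4)$ for each $j\le i$. A Lagrange multiplier for the norm constraint shows that $\nabla W_i(x)=c_i(t_ix)$, where $t_i$ is the largest $t\le a^{-3}$ with $|c_i(tx)|\le1/a$. Put $y=\nabla W_i(x)$. For $j>i$, (G2) gives $|y_j|\le\theta_0/a\le a^2/4$. So $y\in Y_n$, and $W_n$ and $W_i$ have the same value and gradient at $x$.

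The point $y'=c_i(t_{i-1}x)$ is obtained from $\nabla W_{i-1}(x)$ by shrinking its $i$th coordinate, whose size is at most $\theta/a$ by (G1). Hence $y'\in Y_i$, $t_i\ge t_{i-1}$, and
\[
0\le W_{i-1}(x)-W_i(x)\le|x_i| .
\]
If $t_{i-1}=a^{-3}$, then $y=y'$. Otherwise $|y'|^2\ge(1-\theta^2)/a^2$. Each coordinate of $c_i(tx)$ keeps its sign and is nondecreasing in size as $t$ grows, so $|y-y'|^2\le|y|^2-|y'|^2\le\theta^2/a^2$. In both cases
\[
|\nabla W_i(x)-\nabla W_{i-1}(x)|\le2\theta/a .
\]

Let $x^+=P_nx+\sum_j(x_j)_+u_j$ and $m=|x^+|$. Goodness implies $|P_{i-1}x|\le2|P_nx|\le2m$.

Suppose that $m\ge3a^2$. Testing the maximum with $x^+/(am)\in Y_n$ gives $W_n(x)\ge m/a-3a/2\ge m$. On the other hand $\Phi_n$, $\Phi_i$ and $\Phi_i^0$ are at most $m$ at $x$. All the values of $\varphi'$ involved are therefore zero, and the three claims follow.

Suppose that $m<3a^2$. Then $|x_j|\le6\theta a^2\le\delta/4$ for $j\ge i$. Every entry $x_j-j\delta$ with $j>i$ lies at least $\delta/2$ below entry $i$. So $\Phi_n$ and $\Phi_i$ have the same value and gradient at $x$, which proves the first claim. For the second,
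\[
|\nabla F_i(x)-g_i(x)|\le1+\frac{2\theta}a+\frac1a\cdot\frac4a\cdot2|x_i|\le2 .
\]
For the third, $F_n(x)\ge\Phi_n(x)-a/8\ge-n\delta-\delta/2-a/8\ge-a/4$. \hfill$\blacksquare$

The hard objective is
\[
F(x)=\frac{\gamma D}2F_n\Big(\frac{2x}D\Big),\qquad\gamma=\min\Big\{\frac{LDa^3}{84},\frac{\theta\sigma}{6\sqrt q}\Big\}.
\]
It is convex and $L$-smooth, with a minimizer of norm at most $D$. Goodness is invariant under scaling.

Consider a \emph{surrogate run} with the same random seeds and noise, in which a query $x$ in epoch $i$ has mean reply $\gamma\nabla F_i(2x/D)$. If every query of each epoch $i$ of this run is $i$-good, then by Lemma~\ref{lem:good} it coincides with the true run. We use the spherical cap bound: a uniform unit vector $u$ in dimension at least $d/2$ satisfies $\Pr(|\ip uz|>t|z|)\le2e^{-dt^2/4}$ for each fixed $z$.

In the surrogate run, the queries of epoch $i$ depend on the orthonormal system only through $u_1,\dots,u_i$. Each violates (G2) with probability at most $2ne^{-d\theta_0^2/4}$. The output depends only on $u_1,\dots,u_R$, so the probability that it is not $(R+1)$-good has the same bound.

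Now fix a worker and an epoch $i$. Let $E$ be the event that this worker makes a query in epoch $i$ that is not $i$-good, and that the first such query violates (G1). Let $\Pr_0$ be the law under which the worker's mean replies in this epoch are $\gamma g_i(2x/D)$ instead. Under $\Pr_0$ its queries are independent of $u_i$ given $u_1,\dots,u_{i-1}$. Thus
\[
\Pr\nolimits_0(E)\le2qe^{-d\theta^2/4}.
\]
Condition on all the $u_j$, the seeds and the earlier epochs. Let $\Lambda$ be the likelihood ratio of the replies received before the worker's first query that is not $i$-good. For each of these replies the two Gaussian means differ by at most $2\gamma$, by Lemma~\ref{lem:good}. Each reply therefore multiplies the second moment of $\Lambda$ by at most $e^{4\gamma^2d/\sigma^2}$, and
\[
\E_0\Lambda^2\le e^{4q\gamma^2d/\sigma^2}\le e^{d\theta^2/9}.
\]
The event $E$ is determined by these replies and the conditioning. Removing the conditioning and applying Cauchy--Schwarz, we get $\Pr(E)\le\sqrt{2q}\,e^{-d\theta^2/16}$.

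The total probability of failure is at most
\[
RN\sqrt{2q}\,e^{-d\theta^2/16}+2n(RQ+1)e^{-d\theta_0^2/4},
\]
which is at most $\frac12$ when $d\ge CR^3\log(2RQ)$. Outside this event the true output is $(R+1)$-good, and Lemma~\ref{lem:good} gives $F(\hat x)-\min F\ge\gamma Da/4$. The expected error, averaged over $(u_j)$, is thus at least
\[
\frac{\gamma Da}8\ge c\min\Big\{\frac{LD^2}{R^2},\frac{\sigma D}{R\sqrt q}\Big\}.
\]
The same bound then holds for some fixed choice of $(u_j)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
Let $\mathcal W$ be the quadratic Wasserstein distance. We use the following consequence of \cite[Theorem~1]{Bonis}. If $Y_1,\dots,Y_b$ are i.i.d.\ in $\mathbb R^d$ with mean zero and identity covariance, then
\begin{align}\label{eq:clt}
\mathcal W^2\Big(\mathrm{law}\big(b^{-1/2}\textstyle\sum_iY_i\big),\,\N(0,I)\Big)\le C\sqrt d\,\E|Y_1|^4/b .
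\end{align}

Put $\Sigma_+=\Sigma+\sigma^2I/d$ and $m_4=d^2(\nu/\sigma)^4$. At a fixed $x$, the vector $z=\Sigma_+^{-1/2}(g(x)-\nabla F(x))$ has covariance $V\preceq I$, and $\E|z|^4\le m_4$. We build one call to a new oracle from $3b$ queries at $x$.

The first $2b$ queries give $b$ observable differences $z_i-z_i'$. Let $\hat V$ be the Frobenius projection of $\frac1{2b}\sum_i(z_i-z_i')(z_i-z_i')^\top$ onto the set of matrices between $0$ and $I$. Then $\E\|\hat V-V\|_{\mathrm F}^2\le4m_4/b$. The new oracle returns the mean of the other $b$ replies, plus a centered Gaussian vector with covariance $\Sigma_+^{1/2}(2I-\hat V)\Sigma_+^{1/2}/b$.

Multiply the error of this reply by $\sqrt b\,\Sigma_+^{-1/2}$. Given $\hat V$, the result is distributed as a normalized sum of $b$ i.i.d.\ centered vectors. Their fourth moment is at most $Cm_4$, and their covariance $V'=2I+V-\hat V$ lies between $I$ and $3I$. By \eqref{eq:clt}, applied after whitening, its squared distance from $\N(0,V')$ is at most $C\sqrt d\,m_4/b$. Also
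\[
\mathcal W^2\big(\N(0,V'),\N(0,2I)\big)\le\|V-\hat V\|_{\mathrm F}^2 .
\]
Averaging over $\hat V$, the squared distance from $\N(0,2I)$ is at most $C\sqrt d\,m_4/b$.

Choose an optimal coupling, measurably in $x$, and undo the scaling. This writes the error as $\xi+\zeta$, where $\xi\sim\N(0,2\Sigma_+/b)$ and $\E|\zeta|^2\le C\|\Sigma_+\|_{\op}\sqrt d\,m_4/b^2$. Both the error and $\xi$ are centered, so $\zeta$ is centered. The new oracle is thus $\varepsilon$-Gaussian with covariance $2\Sigma_+/b$ and $\varepsilon^2\le C\sqrt d\,m_4/b$.

Take $b=\lceil Cd^{5/2}(\nu/\sigma)^4R^4\rceil$, so that $\varepsilon\le c/R^2$. The scout can make $q'=\lfloor q/(3b)\rfloor$ calls in an epoch. The queries within a call are non-adaptive, so in a replay epoch the master can assemble $Q'=\lfloor Q/(3b)\rfloor\ge q'$ calls at independent uniform points of the path. These are the only properties of the speeds used in Appendices~\ref{app:upper} and~\ref{app:est}.

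The new noise parameters satisfy $\sigma'^2=4\sigma^2/b$ and $2\bar\sigma^2/b\le\bar\sigma'^2\le4\bar\sigma^2/b$. Hence $\sigma'^2/Q'\le C\sigma^2/Q$ and $\bar\sigma'^2/q'\le C\bar\sigma^2/q$. The condition $q'\ge CR^6(1+LD/\bar\sigma')^2$ follows from $q\ge Cb^2R^6(1+LD/\bar\sigma)^2$, which is our hypothesis. Theorem~\ref{thm:upper} now gives \eqref{eq:upper}. \hfill$\blacksquare$

\end{document}
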